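# Where the Approximation Gap of Partial AUC Optimization Cannot Be Closed: Sharp Hardness Thresholds for Affine Scorers

Claude

*Autonomous unpublished manuscript*

**Abstract**—The partial AUC (PAUC) evaluates a scorer on a window of the ROC curve. Recent instance-wise formulations minimize its square-loss surrogate under two restrictions: the scores lie in $[0,1]$, and the false positive rate (FPR) interval starts at zero. We determine the computational price of dropping either restriction, for empirical risk minimization over affine scorers in unrestricted dimension, assuming P ≠ NP. Suppose the scores may range over $[0,1+\delta]$ and the window keeps the hardest $\alpha$ and $\beta$ fractions of the two classes, with $\theta=\min\{\alpha,\beta\}<1$. When zero risk is attainable, the best risk that can be guaranteed in polynomial time is exactly
$$\frac{(1-\theta)\delta^2}{4+(1-\theta)\delta(\delta+4)}.$$
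With no bound on the scores, it is NP-hard to improve on a constant scorer by any fixed amount, even when zero risk is attainable. For scores in $[0,1]$ and an FPR interval $[\beta_0,\beta]$, the optimal additive error is exactly $1-(1-\beta_0/\beta)^2$. The method also gives the optimal additive error for every continuous function of the two score distributions on a bounded range.

**Index Terms**—AUC Optimization, Partial AUC, Hardness of Approximation, Convex Order

## 1 Introduction

The area under the ROC curve (AUC) is a standard performance measure for imbalanced classification. When only some operating points are acceptable, it is replaced by the area over a window. There are two common variants:

- One-way PAUC (OPAUC) compares all positives with the highest-scoring $\beta$ fraction of negatives.
- Two-way PAUC (TPAUC) also restricts the positives to their lowest-scoring $\alpha$ fraction.

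Jiang et al. [1], extending [2], study both variants with the loss $(1-t)^2$. They rewrite the pairwise risk as an average over instances and replace sorting by a learned threshold. The second step needs each instance's loss to be monotone in its score. They obtain this from the assumption $f(x)\in[0,1]$, which says that the score range does not exceed the margin. They also consider only FPR intervals that start at zero.

Both restrictions look technical. The corresponding formulation for full AUC [3] needs no such relation between range and margin, and intervals $[\beta_0,\beta]$ have algorithms of their own [4], [5]. The abstract of [1] calls the selection of instances NP-hard, but gives no reduction. It is therefore unclear when the difficulty is real and how much accuracy it costs.

**We show that, for affine scorers, the two restrictions mark the exact boundary of efficient approximation.** Apart from full AUC, every setting with bounded scores beyond this boundary has a positive error that no polynomial-time method can remove unless P = NP. Tab. 1 lists the thresholds. For scale, a constant scorer has risk 1.

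**Table 1.** Polynomial-time thresholds for the square loss. Here $\theta=\min\{\alpha,\beta\}<1$ in the first four rows, and $r=\beta_0/\beta$.

| FPR interval | Score range | Quantity | Threshold | Result |
|---|---|---|---|---|
| $[0,\beta]$ | $[0,1]$ | additive error | $0$ | known (convex) |
| $[0,\beta]$ | $[0,1+\delta]$ | risk when the optimum is 0 | $\frac{(1-\theta)\delta^2}{4+(1-\theta)\delta(\delta+4)}$ | Thm. 2 |
| $[0,\beta]$ | $[0,1+\delta]$, $\delta\to0$ | additive error | $(1-O(\delta))\frac{1-\theta}{1+\theta}\delta^2$ | Thm. 3 |
| $[0,\beta]$ | $\mathbb R$ | risk when the optimum is 0 | $1$ | Thm. 4 |
| $[\beta_0,\beta]$ | $[0,1]$ | additive error | $r(2-r)$ | Thm. 5 |

Our contributions are as follows:

- We characterize the optimal additive error for every continuous function of the two score distributions, over affine scorers with bounded range. Linear programming attains it, and improving on it is NP-hard.
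- We evaluate the thresholds for square-loss PAUC, with matching algorithms and lower bounds.
- We show that, with unrestricted scores, discarding any fixed fraction of the easy negatives turns a least-squares problem into one with no nontrivial approximation.

Sec. 2 discusses earlier work, Sec. 3 defines the problem, Sec. 4 states the results, and Sec. 5 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 PAUC Optimization

For a convex nonincreasing loss and an interval starting at zero, the PAUC risk is convex in the scores [4], [6]. General intervals lead to difference-of-convex programs. Narasimhan and Agarwal [4] give convex upper bounds and local methods for them, and Yao et al. [5] find nearly critical points in $\tilde O(\epsilon^{-6})$ iterations. The ranked-range loss [7] has the same structure. These works do not determine how closely the global optimum can be approached.

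The square loss also penalizes pairs whose score difference exceeds the margin. The effect of this on training is discussed in [8], [9]. We quantify its effect on computational complexity.

### 2.2 Hardness of Approximation

Exact minimization of quantile-based risks such as value at risk is NP-hard; see, e.g., [10]. Strong inapproximability is known for halfspaces under the 0-1 loss [11] and for single nonlinear neurons [12]. We know of no earlier sharp threshold for a PAUC surrogate.

Our reduction starts from Label Cover [13], [14]. Its independent copies, one for each label, follow the idea of Feige's partition systems [15], and its decoding step is standard. The closest precedent is the work of Barman, Fawzi and Fermé [16], who match a convex relaxation with a Label Cover lower bound for concave coverage and use the convex order in their analysis. Measuring nonconvexity by the distance to a convex envelope is also classical [17]. Our objectives do not decompose over instances, and our scorers can be shifted and rescaled, which changes the threshold.

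## 3 Preliminaries

### 3.1 Notations

For a distribution $Q$ on $\mathbb R$, let $Q^\uparrow$ and $Q^\downarrow$ be its nondecreasing and nonincreasing quantile functions on $(0,1)$. The Wasserstein distance $W_2$ is the $L^2$ distance between quantile functions. For pairs of distributions, $\operatorname{dist}$ is the larger of the two $W_2$ distances.

We write $Q\preceq Q'$ if there are random variables $Y\sim Q$ and $Y'\sim Q'$ with $\mathbb E[Y'\mid Y]=Y$. This is the convex order [18], and we call $Q'$ a *dilation* of $Q$. Pairs of distributions are compared componentwise.

### 3.2 Partial AUC Risks

Fix a window $[\alpha_0,\alpha]\times[\beta_0,\beta]\subseteq[0,1]^2$ of positive area, and let $\langle\cdot\rangle$ denote the average over it. If $P$ and $N$ are the score distributions of positives and negatives, define the gap and the risk by
$$G(s,t)=P^\uparrow(s)-N^\downarrow(t),\qquad \mathcal R(P,N)=\langle(1-G)^2\rangle .$$

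A window is a *corner window* if $\alpha_0=\beta_0=0$. We then write $\theta=\min\{\alpha,\beta\}$. For corner windows, $\mathcal R$ is the TPAUC risk of [1] whenever $\alpha$ and $\beta$ select whole numbers of instances, which can be arranged by replicating the sample. OPAUC is the case $\alpha=1$, and full AUC is the case $\theta=1$.

By the triangle inequality,
$$\left|\sqrt{\mathcal R(P,N)}-\sqrt{\mathcal R(P',N')}\right|\le\frac{W_2(P,P')}{\sqrt{\alpha-\alpha_0}}+\frac{W_2(N,N')}{\sqrt{\beta-\beta_0}}.\tag{1}$$

### 3.3 The Optimization Problem

An instance consists of a finite input space $\mathcal X\subset\mathbb Q^d$ and nonempty multisets $S_+,S_-$ of its points. The dimension $d$ is part of the input. The hypothesis class is
$$\mathcal F_B=\{f\text{ affine}: f(\mathcal X)\subseteq[0,B]\},$$
and $\mathcal F_\infty$ contains all affine functions. The window and $B>0$ are fixed and rational, unless $B=\infty$. For finite $B$, put $\delta=\max\{B-1,0\}$. Up to scaling, range $B$ with margin 1 is the same as range 1 with margin $1/B$.

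Let $\nu_f$ be the pair of empirical score distributions of $f$. For a risk $\rho$, write $\rho(f)=\rho(\nu_f)$ and $\mathrm{OPT}=\inf_{f\in\mathcal F_B}\rho(f)$.

## 4 Approximation Thresholds: From General Risks to PAUC

### 4.1 Challenges and Roadmap

There are two obstacles. **(C1)** The risk depends on ranks, so its terms cannot be relaxed one instance at a time. **(C2)** The class is closed under shifts and contractions, so a hard instance must remain hard after every such transformation.

Thm. 1 handles (C1) by relaxing whole distributions, and builds (C2) into the threshold. Thms. 2, 3 and 5 solve the resulting extremal problems for PAUC. Thm. 4 removes the range constraint by making the risk itself enforce the constraints needed in the reduction.

### 4.2 The Threshold of a Continuous Risk

Let $B<\infty$, and let $\rho$ be a continuous function on pairs of distributions on $[0,B]$. Let $\mathcal T$ be the set of affine maps from $[0,B]$ into itself. Writing $T\nu$ for the image of both components of $\nu$ under $T$, define
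$$\rho^\flat(\nu)=\min_{T\in\mathcal T}\rho(T\nu),\qquad \Gamma(\rho)=\sup_{\nu\preceq\mu}\big[\rho^\flat(\nu)-\rho(\mu)\big].$$
Taking $\nu=\mu$ to be a minimizer of $\rho$ shows that $\Gamma(\rho)\ge0$.

**Theorem 1. (Optimal Additive Error.)** *Fix $B<\infty$, a continuous risk $\rho$, and $\epsilon>0$.*

*(a) A polynomial-time algorithm finds $f\in\mathcal F_B$ with $\rho(f)\le\mathrm{OPT}+\Gamma(\rho)+\epsilon$.*

*(b) If $\epsilon<\Gamma(\rho)$, there is a constant $c_0$ for which it is NP-hard to distinguish $\mathrm{OPT}\le c_0$ from $\mathrm{OPT}\ge c_0+\Gamma(\rho)-\epsilon$. This holds even if every point of $\mathcal X$ belongs to the sample.*

**Remark 1.** A linear program can find a scorer whose distributions have a dilation of low risk. Part (b) says that, in the worst case, efficient computation gains nothing further except by rescaling that scorer.

### 4.3 Enlarging the Score Range

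We now take $\rho=\mathcal R$ and define
$$\tau(\delta,\theta)=\frac{(1-\theta)\delta^2}{4+(1-\theta)\delta(\delta+4)}.$$

**Theorem 2. (Exact Threshold at Zero Optimum.)** *Fix a corner window with $\theta<1$, and let $1<B<\infty$.*

*(a) If $\mathrm{OPT}=0$, one linear program followed by a rescaling finds $f\in\mathcal F_B$ with $\mathcal R(f)\le\tau(\delta,\theta)$.*

*(b) For every fixed $\epsilon\in(0,\tau(\delta,\theta))$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge\tau(\delta,\theta)-\epsilon$.*

In particular, no multiplicative approximation is possible for any $B>1$ unless P = NP. As an example, OPAUC with $\beta=0.3$ and $B=5$ has threshold $14/33$.

Without the promise of zero risk, we can determine the leading constant of the error as $B$ crosses 1.

**Theorem 3. (Onset of Hardness.)** *For every corner window and every $B<\infty$,*
$$(1-4B\delta)\,\frac{1-\theta}{1+\theta}\,\delta^2\ \le\ \Gamma(\mathcal R)\ \le\ \frac{1-\theta}{1+\theta}\,\delta^2 .$$

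At the other extreme, $\tau(\delta,\theta)\to1$ as $\delta\to\infty$. Hardness persists when the range constraint is absent.

**Theorem 4. (Unrestricted Scores.)** *Fix a corner window with $\theta<1$ and any $\epsilon\in(0,1)$. Over $\mathcal F_\infty$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1-\epsilon$.*

**Remark 2.** At $\alpha=\beta=1$, this problem is least squares. At $\alpha=1$ and $\beta=0.999$, the constant scorer already gives the best polynomial-time guarantee. The instances in Thms. 2 and 4 are linearly separable, so their true PAUC is easy to maximize. The hardness comes from combining selection by rank with the square loss.

### 4.4 Moving the Window

We return to the score range of [1] and let the FPR interval start above zero.

**Theorem 5. (Exact Threshold for an FPR Interval.)** *Let $B=1$, $\alpha_0=0$ and $r=\beta_0/\beta>0$. For every $\alpha$,*
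$$\Gamma(\mathcal R)=r(2-r).$$
*Moreover, for every fixed $\epsilon\in(0,r(2-r))$, it is NP-hard to distinguish $\mathrm{OPT}\le(1-r)^2$ from $\mathrm{OPT}\ge1-\epsilon$.*

Only the ratio of the endpoints matters. For FPR in $[0.05,0.1]$, the optimal additive error is $3/4$.

**Corollary 1. (Dichotomy.)** *Let $B<\infty$. Then $\Gamma(\mathcal R)=0$ if and only if the window is a corner window and either $B\le1$ or $\theta=1$. In all other cases, unless P = NP, no polynomial-time computable value is within $\Gamma(\mathcal R)/2-\epsilon$ of $\mathrm{OPT}$ on every instance, for any fixed $\epsilon>0$.*

The last statement covers any reformulation whose optimal value can be computed efficiently, whatever auxiliary variables or smoothing it uses.

## 5 Conclusion

We determined how far square-loss PAUC optimization over affine scorers can be extended beyond the setting of [1]. Enlarging the score range or moving the FPR interval away from zero creates an unavoidable error. We computed it exactly for FPR intervals with scores in $[0,1]$, and for corner windows with zero optimum. For $B>1$ without that promise, Thm. 1 characterizes the additive error exactly, but we have a closed form only to leading order in $B-1$.

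All results concern global minimization of the empirical surrogate in unrestricted dimension. They do not bound the cost of finding stationary points or of training overparameterized networks.

## Appendix A: Elementary Lemmas

The first lemma collects two classical facts from majorization theory.

**Lemma 1.** *(a) If $Q\preceq Q'$ have bounded support, then $\int_0^t(Q'^\downarrow-Q^\downarrow)\ge0$ for all $t\in[0,1]$, with equality at $t=1$.*

*(b) Let $\phi:(a,b)\to[0,H]$ be nonincreasing and let $\Delta$ be integrable. Then*
$$\int_a^b\phi\Delta\le H\max_{t\in[a,b]}\int_a^t\Delta .$$
*In particular, if $\int_a^t\Delta\ge0$ for all $t$, then $\int_a^b\phi\Delta\ge0$.*

*Proof.* For (a), apply Jensen's inequality to the identity $\int_0^tQ^\downarrow=\min_y\{ty+\mathbb E(Y-y)_+\}$, where $Y\sim Q$ and $t>0$ [19]. Equality at $t=1$ holds because the means agree.

For (b), write $\phi=\int_0^H\mathbb 1\{\phi>y\}\,dy$. Each level set is an initial interval, which gives the bound. The last claim follows by applying it to $-\Delta$. ∎

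Call a dilation *rational* if it has a coupling $(Y,Y')$ with finitely many rational values and rational probabilities.

**Lemma 2.** *Every dilation $Q\preceq Q'$ on $[0,B]$ is a $W_2$-limit of rational dilations on $[0,B]$.*

*Proof.* Take a fine rational grid containing $0$ and $B$. Round $Y'$ randomly to an adjacent grid point $Y''$, preserving its conditional mean. Let $J$ be the grid cell containing $Y$. Then $\mathbb E[Y''\mid J]=\mathbb E[Y\mid J]$ is within one mesh width of $Y$.

Perturb the finitely many probabilities of $(J,Y'')$ to nearby rationals with the same support, and put $\tilde Y=\mathbb E[Y''\mid J]$ under the new law. Then $\mathbb E[Y''\mid\tilde Y]=\tilde Y$, so $(\tilde Y,Y'')$ is the required coupling. ∎

**Lemma 3.** *Let $\gamma,p\in(0,1)$ and $\delta>0$. Suppose $G=1$ on a share $p$ of the window and $G=1+\frac{(1-\gamma)\delta}{1-p\gamma}$ on the rest. Then*
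$$\min_{\lambda\in\mathbb R}\langle(1-\lambda G)^2\rangle=1-\frac{\langle G\rangle^2}{\langle G^2\rangle}\le\tau(\delta,\gamma),$$
*with equality when $\frac p{1-p}=\frac{1+(1-\gamma)\delta}{1-\gamma}$.*

*Proof.* The minimizer is $\lambda=\langle G\rangle/\langle G^2\rangle$. Put $q=1-p$, $k=(1-\gamma)\delta$ and $D=1-p\gamma=q+(1-\gamma)p$. The minimum equals
$$\frac{pqk^2}{pD^2+q(D+k)^2}=\frac{k^2}{(1+k)^2\frac qp+(1-\gamma)^2\frac pq+2(1-\gamma)(1+k)+k^2}.$$
By the AM–GM inequality, this is at most
$$\frac{k^2}{k^2+4(1-\gamma)(1+k)}=\tau(\delta,\gamma),$$
with equality at the stated $p$. ∎

## Appendix B: The Reduction

A Label Cover instance is a bipartite graph $(U,V,E)$ without isolated vertices, with a map $\pi_e:[L]\to[L']$ on each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following theorem.

**Label Cover hardness** [13], [14]. *For every $\eta>0$ there are constants $L,L'$ for which it is NP-hard to distinguish between these cases: (YES) some labeling satisfies all edges; (NO) every labeling satisfies at most an $\eta$ fraction of them.*

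**Parameters.** Let $\mathcal W$ be the linear space of $w\in\mathbb R^{U\times[L]}$ for which $\sum_aw_{u,a}$ is the same for all $u$. Denote this common sum by $\lambda=\lambda(w)$, and put $\|w\|=\max_u\sum_a|w_{u,a}|$.

We specify each input point by a rational linear functional $x$ on $\mathcal W$. Its features are its values on a fixed rational basis of $\mathcal W$. The affine scorers are then exactly
$$f_{c,w}(x)=c+x(w),\qquad c\in\mathbb R,\ w\in\mathcal W.$$

For $v\in V$ and $b\in[L']$, define
$$p_v(b)=\frac1{\deg v}\sum_{e=(u,v)}\ \sum_{a:\pi_e(a)=b}w_{u,a}.$$
Then $\sum_bp_v(b)=\lambda$ and $\|p_v\|_1\le\|w\|$.

**Sample.** Fix rational dilations $\nu\preceq\mu$ on $[0,B]$. Carry out the following construction for each class, using that class's coupling $(Y,Y')$.

Given $Y$, draw $Y'_1,\dots,Y'_{L'}$ independently from the conditional law of $Y'$. The resulting vector is uniform on a finite multiset $\Omega$ of constant size. For every edge $e=(u,v)$ and every $\omega\in\Omega$, create a sample point with score
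$$f_{c,w}(e,\omega)=c+\sum_bp_v(b)\,Y'_b(\omega).\tag{2}$$
This takes polynomial time.

**Lemma 4.** *In the YES case, some $w$ with exactly one entry 1 for each $u$, and all other entries 0, satisfies $\nu_{f_{0,w}}=\mu$. In the NO case, for all $c,w$ and $T(y)=c+\lambda y$,*
$$\operatorname{dist}(\nu_{f_{c,w}},T\nu)\le B\sqrt\eta\,\|w\|.$$

*Proof.* In the YES case, let $w$ indicate a satisfying labeling. Each $p_v$ is then the indicator of a single label, so (2) has the law of $Y'$.

In the NO case, assume $w\ne0$, since otherwise the claim is immediate. Label each $v$ by a maximizer of $|p_v(b)|$. Label each $u$ randomly, giving label $a$ probability at least $|w_{u,a}|/\|w\|$. The expected fraction of satisfied edges is at least $\mathbb E_e\|p_v\|_\infty/\|w\|$, where $e=(u,v)$ is a uniform edge. Hence
$$\mathbb E_e\|p_v\|_2^2\le\|w\|\,\mathbb E_e\|p_v\|_\infty\le\eta\|w\|^2 .$$

The score (2) differs from $c+\lambda Y$ by $\sum_bp_v(b)(Y'_b-Y)$. Given $Y$, the summands are independent and centered. The mean square of the difference is therefore at most $B^2\,\mathbb E_e\|p_v\|_2^2\le B^2\eta\|w\|^2$. This coupling bounds $W_2$ for each class. ∎

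**Proposition 1.** *Let $B<\infty$, let $\rho$ be continuous, and let $\nu\preceq\mu$ be rational. For every $\epsilon>0$, Label Cover reduces in polynomial time to instances with $\mathrm{OPT}\le\rho(\mu)$ in the YES case and $\mathrm{OPT}\ge\rho^\flat(\nu)-\epsilon$ in the NO case. We may require every point of $\mathcal X$ to belong to the sample, if the YES bound is relaxed to $\rho(\mu)+\epsilon$.*

*Proof.* Use the sample above. For each $u\in U$ and $A\subseteq[L]$, add to $\mathcal X$ an *anchor* with score
$$c+B\sum_{a\in A}w_{u,a}.$$
The YES scorer of Lem. 4 gives every anchor score $0$ or $B$. It thus lies in $\mathcal F_B$ and has risk $\rho(\mu)$.

Now consider any $f_{c,w}\in\mathcal F_B$. Subtracting the anchor scores for $A=\{a:w_{u,a}>0\}$ and $A=\{a:w_{u,a}<0\}$ gives $\|w\|\le1$. The anchors for $A=\emptyset$ and $A=[L]$ show that $T(y)=c+\lambda y$ belongs to $\mathcal T$.

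In the NO case, Lem. 4 gives $\operatorname{dist}(\nu_{f_{c,w}},T\nu)\le B\sqrt\eta$. The space of distributions on $[0,B]$ is compact, so $\rho$ is uniformly continuous. For small $\eta$ we obtain
$$\rho(f_{c,w})\ge\rho(T\nu)-\epsilon\ge\rho^\flat(\nu)-\epsilon.$$

For the last claim, label the anchors negative and replicate the other negatives until anchors form at most an $\eta$ fraction. This moves every negative score distribution by at most $B\sqrt\eta$ in $W_2$. Decreasing $\eta$ completes the proof. ∎

## Appendix C: Proofs for Section 4

Exchanging the classes and replacing $f$ by $B-f$ (by $-f$ if $B=\infty$) exchanges the two sides of the window and preserves $\mathcal R$. In lower bounds for corner windows, we therefore assume $\theta=\beta$.

### C.1 Proof of Theorem 1

**(a)** Fix a large integer $k$ and the grid $y_j=jB/k$, $0\le j\le k$. Let $\mathcal M_k$ be the finite set of pairs of distributions on this grid whose masses are multiples of $k^{-2}$.

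For each $\mu\in\mathcal M_k$, form a linear feasibility problem. Its variables are $f\in\mathcal F_B$ and, for each sample point $x_i$, a probability vector $z_i$ on the grid. Its constraints are:

- $\sum_jz_{ij}y_j=f(x_i)$ for every $i$;
- within each class, the average of the $z_i$ differs from the corresponding component of $\mu$ by at most $k^{-2}$ in every coordinate.

For any solution, the class averages form a pair $\tilde\mu\succeq\nu_f$. Each component of $\tilde\mu$ is within total variation $1/k$ of that of $\mu$, so $\operatorname{dist}(\tilde\mu,\mu)\le B/\sqrt k$.

Let $f^*$ be optimal. Split each of its scores between adjacent grid points, preserving the mean. Then round the cumulative masses of the class averages down to multiples of $k^{-2}$. This gives $\mu^*\in\mathcal M_k$ whose problem is feasible, with $\operatorname{dist}(\mu^*,\nu_{f^*})\le2B/\sqrt k$. Any solution $f$ of that problem satisfies
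$$\rho^\flat(\nu_f)\le\rho(\tilde\mu)+\Gamma(\rho)\le\mathrm{OPT}+\Gamma(\rho)+o(1),$$
where $o(1)\to0$ as $k\to\infty$, uniformly over instances.

The algorithm solves all these problems. It composes each solution with every $T\in\mathcal T$ for which $T(0)$ and $T(B)$ are grid points, and returns the candidate of least risk. These maps approximate every member of $\mathcal T$ uniformly to within $B/k$. Risks can be evaluated to within $o(1)$ by rounding to $\mathcal M_k$ and consulting a fixed table. For a sufficiently large constant $k$, the total extra error is at most $\epsilon$ and the running time is polynomial.

**(b)** Every $T\in\mathcal T$ is 1-Lipschitz, so $\rho^\flat$ is continuous. By Lem. 2, there are rational $\nu\preceq\mu$ with $\rho^\flat(\nu)-\rho(\mu)\ge\Gamma(\rho)-\epsilon/3$. Apply Prop. 1 with error $\epsilon/3$ and take $c_0=\rho(\mu)+\epsilon/3$. ∎

### C.2 Proof of Theorem 2

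**(a)** If $\mathcal R(f)=0$, the selected positives share a score $m\in[1,B]$ and the selected negatives share the score $m-1$. Hence the following linear system in $f\in\mathcal F_B$ and $m\in[1,B]$ is feasible:
$$f\ge m\text{ on }S_+,\qquad \mathbb E_{S_+}[f-m]\le(1-\alpha)(B-m),$$
$$f\le m-1\text{ on }S_-,\qquad \mathbb E_{S_-}[m-1-f]\le(1-\beta)(m-1).$$

Take any solution. Its gap is $G(s,t)=1+V_1(s)+V_2(t)$, where $V_1=P^\uparrow-m$ and $V_2=m-1-N^\downarrow$. Both are nonnegative, nondecreasing step functions on $(0,1)$.

A function of this kind with integral at most $C$ is a convex combination of $0$ and the functions $\frac C{1-a}\mathbb 1_{[a,1)}$ with $0\le a<1$. Since $(B-m)+(m-1)=\delta$, the gap $G$ is a convex combination of the constant 1 and functions of the forms
$$1+\frac{(1-\alpha)\delta}{1-a}\mathbb 1\{s\ge a\},\qquad 1+\frac{(1-\beta)\delta}{1-a}\mathbb 1\{t\ge a\}.\tag{3}$$

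On the window, each function in (3) is either constant or has the form in Lem. 3, with $\gamma\in\{\alpha,\beta\}$ and $p=a/\gamma$. The quantity $\tau(\delta,\gamma)$ decreases in $\gamma$. All these functions therefore lie in the convex cone
$$\mathcal K=\left\{H:\ \langle H\rangle\ge\sqrt{1-\tau(\delta,\theta)}\,\langle H^2\rangle^{1/2}\right\},$$
and so $G\in\mathcal K$.

Because $G\ge1$, the number $\lambda=\langle G\rangle/\langle G^2\rangle$ lies in $(0,1]$. Thus $\lambda f\in\mathcal F_B$, and its risk is $1-\langle G\rangle^2/\langle G^2\rangle\le\tau(\delta,\theta)$.

**(b)** Let $p$ be the rational equality point of Lem. 3 for $\gamma=\beta$. Define $\nu\preceq\mu$ as follows.

- In both pairs, all positives have score $B$.
- In $\mu$, the negatives have mass $\beta$ at $\delta$ and mass $1-\beta$ at $0$.
- To obtain $\nu$, keep mass $p\beta$ at $\delta$ and merge all the remaining mass at its mean, $\delta-\frac{(1-\beta)\delta}{1-p\beta}$.

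Then $\mathcal R(\mu)=0$, and the gap of $\nu$ is the extremal function of Lem. 3.

Let $T(y)=c+\lambda y$. If $\lambda\ge0$, then $\mathcal R(T\nu)=\langle(1-\lambda G)^2\rangle\ge\tau(\delta,\beta)$. If $\lambda<0$, every negative outscores every positive by at least $|\lambda|$, so $\mathcal R(T\nu)\ge(1+|\lambda|)^2$. Hence $\mathcal R^\flat(\nu)\ge\tau(\delta,\beta)$, and Prop. 1 applies. ∎

### C.3 Proof of Theorem 3

**Upper bound.** Let $\nu=(P,N)\preceq\mu$. Put $q_1=B-P^\uparrow$ and $q_2=N^\downarrow$, and define $q_1',q_2'$ from $\mu$ in the same way. All four functions are nonnegative and nonincreasing. By Lem. 1(a), $\Delta_i=q_i'-q_i$ has nonnegative initial integrals and total integral zero.

Write $(\gamma_1,\gamma_2)=(\alpha,\beta)$, and set
$$h_i=\inf_{(0,\gamma_i)}q_i,\qquad d_i=\frac1{\gamma_i}\int_0^{\gamma_i}\Delta_i\ge0 .$$
Then
$$\theta d_i\le\gamma_id_i=\int_{\gamma_i}^1(q_i-q_i')\le(1-\theta)h_i.\tag{4}$$

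Lem. 1(b), applied to $q_i-h_i$, gives $\langle q_i\Delta_i\rangle\ge h_id_i$. For $i\ne j$, the two functions depend on different coordinates, so $\langle q_i\Delta_j\rangle=\langle q_i\rangle d_j\ge h_id_j$.

Put $Z=1-G=q_1+q_2-(B-1)$, $\Delta=\Delta_1+\Delta_2$ and $\bar d=d_1+d_2$. We obtain
$$\mathcal R(\nu)-\mathcal R(\mu)=-2\langle Z\Delta\rangle-\langle\Delta^2\rangle\le2(\delta-h_1-h_2)\bar d-\bar d^{\,2}.$$
If $\theta=1$, then $\bar d=0$ by (4). Otherwise, (4) bounds the right side by
$$2\delta\bar d-\frac{1+\theta}{1-\theta}\bar d^{\,2}\le\frac{1-\theta}{1+\theta}\delta^2 .$$
Since $\mathcal R^\flat\le\mathcal R$, the upper bound follows.

**Lower bound.** As $\Gamma\ge0$, we may assume $\beta=\theta<1$ and $0<p:=4B\delta<1$. Set
$$a=\frac{(1-p)\beta}{1-p\beta}\le\beta,\qquad y=\frac\delta{1+a}.$$
In both pairs, put all positives at $B$ and negative mass $p\beta$ at $B-\frac12$. In $\nu$, put the remaining negatives at $ay$. In $\mu$, put a fraction $a$ of them at $y$ and the others at $0$. Then $\nu\preceq\mu$, and
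$$\mathcal R(\nu)-\mathcal R(\mu)=(1-p)\big[(\delta-ay)^2-(\delta-y)^2\big]=(1-p)\frac{1-a}{1+a}\delta^2\ge(1-p)\frac{1-\theta}{1+\theta}\delta^2 .$$

It remains to check that rescaling does not help. The gap of $\nu$ is $\frac12$ on a share $p$ of the window and lies in $[1,B]$ elsewhere. Hence $\langle G(G-1)\rangle\le-p/4+B\delta=0$.

The convex function $\lambda\mapsto\langle(1-\lambda G)^2\rangle$ therefore has nonpositive derivative at 1. It is nonincreasing on $[0,1]$ and equals 1 at $\lambda=0$. Negative slopes give risk at least 1, and slopes in $\mathcal T$ are at most 1. Thus $\mathcal R^\flat(\nu)=\mathcal R(\nu)$. ∎

### C.4 Proof of Theorem 4

Choose a rational $\delta$ with $\tau:=\tau(\delta,\beta)>\max\{1-\epsilon,\frac12\}$, and put $B=1+\delta$. Here $B$ is only a parameter of the construction. Build the sample of Appx. B from the pair $\nu\preceq\mu$ of Appx. C.2(b). Every positive then has score $c+\lambda B$. By duplicating labels, we may assume $1-1/L\ge\beta$.

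For every $(u,a)$, add a negative anchor with score
$$c+\lambda\delta-Mw_{u,a}.$$
Replicate the other negatives until anchors form at most an $\eta$ fraction. Then replicate all negatives so that $\beta n_-$ is an integer, where $n_-$ is their total number. Finally, set $M=2Ln_-$. The construction has polynomial size.

**YES case.** Use the scorer of Lem. 4. No negative exceeds $\delta$. A $\beta$ fraction of the original negatives and a $1-1/L$ fraction of the anchors have score exactly $\delta$. The risk is zero.

**NO case.** Consider a scorer $f=f_{c,w}$ with $\mathcal R(f)<1$.

*Step 1: the risk controls the norm.* The highest negative has weight at least $1/n_-$ in the window. It therefore cannot exceed the positive score by $\sqrt{n_-}$ or more. Applying this to the anchors gives $-\lambda-Mw_{u,a}\le n_-$, so $w_{u,a}\ge-(1+|\lambda|)/(2L)$. Consequently,
$$\|w\|\le|\lambda|+2L\cdot\frac{1+|\lambda|}{2L}\le2(1+|\lambda|).\tag{5}$$

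*Step 2: remove the anchors.* Let $\mathcal R'$ be the risk with FPR interval $[0,\beta-\eta]$, evaluated for $f$ on the sample without anchors. The top $\beta n_-$ negatives contain the highest $\beta-\eta$ fraction of the non-anchors. Losses are nonnegative, so
$$\mathcal R(f)\ge\frac{(\beta-\eta)(1-\eta)}\beta\,\mathcal R'(f).\tag{6}$$

*Step 3: compare with $\nu$.* In the smaller window, the gap of $\nu$ takes the same two values, and the share of the value 1 is $p\beta/(\beta-\eta)$. Let $\tau_\eta$ be the infimum of $\mathcal R'(T\nu)$ over all affine maps $T$ of $\mathbb R$. By the formula in Lem. 3 and the argument for negative slopes in Appx. C.2(b), $\tau_\eta\to\tau$ as $\eta\to0$. In particular, $\tau_\eta\ge\frac14$ for small $\eta$.

All gaps of $\nu$ are at least 1. For $T(y)=c+\lambda y$, it follows that
$$\sqrt{\mathcal R'(T\nu)}\ge\max\left\{\tfrac12,\,|\lambda|-1\right\}\ge\frac{1+|\lambda|}5 .$$
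The positive distributions of $\nu_f$ and $T\nu$ coincide. Combining (1), Lem. 4 and (5), for small $\eta$ we get
$$\sqrt{\mathcal R'(f)}\ge\sqrt{\mathcal R'(T\nu)}-2B(1+|\lambda|)\sqrt{\frac\eta{\beta-\eta}}\ge\left(1-10B\sqrt{\frac\eta{\beta-\eta}}\right)\sqrt{\tau_\eta}.$$

Together with (6), this gives a lower bound on $\mathcal R(f)$ that is independent of the instance and tends to $\tau$ as $\eta\to0$. A sufficiently small constant $\eta$ yields $\mathrm{OPT}\ge1-\epsilon$. ∎

### C.5 Proof of Theorem 5

**Lower bound.** In both pairs, put all positives at $r$. In $\nu$, put negative mass $\beta$ at $r$ and the rest at $0$. In $\mu$, put negative mass $\beta_0=r\beta$ at $1$ and the rest at $0$. Then $\nu\preceq\mu$ and $\mathcal R(\mu)=(1-r)^2$.

Under an affine map with nonnegative slope, every selected pair of $\nu$ is tied. Under a negative slope, no positive outscores a negative. Hence $\mathcal R^\flat(\nu)=1$, which gives $\Gamma(\mathcal R)\ge r(2-r)$. Prop. 1 gives the stated hardness.

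**Upper bound.** Let $\nu=(P,N)\preceq\mu=(P',N')$. We first prove
$$\mathcal R(\nu)\le r+\frac{\mathcal R(\mu)}{1-r}.\tag{7}$$

For $y\ge0$, the function $y+1-P^\uparrow$ is nonnegative and nonincreasing. Convexity of the square and Lem. 1 give
$$\int_0^\alpha\big[(y+1-P'^\uparrow)^2-(y+1-P^\uparrow)^2\big]\ge2\int_0^\alpha(y+1-P^\uparrow)(P^\uparrow-P'^\uparrow)\ge0 .$$
Thus $\mathcal R(P,N)\le\mathcal R(P',N)$.

Put $q=N^\downarrow$ and $q'=N'^\downarrow$, and let $\operatorname{avg}$ denote the average over $[\beta_0,\beta]$. To obtain (7), it suffices to prove that, for every $c\ge0$,
$$\operatorname{avg}(c+q)^2\le r+\frac{\operatorname{avg}(c+q')^2}{1-r},\tag{8}$$
and then to average (8) over $c=1-P'^\uparrow(s)$, $s\in(0,\alpha)$.

Define
$$h=\sup_{(\beta_0,\beta)}q,\qquad \bar d=\frac1{\beta-\beta_0}\max_{t\in[\beta_0,\beta]}\int_{\beta_0}^t(q-q')\ge0 .$$
By Lem. 1(a),
$$(\beta-\beta_0)\bar d\le\int_0^{\beta_0}(q'-q)\le\beta_0(1-h),\qquad\text{so}\qquad h\le1-\frac{1-r}r\,\bar d .$$
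Lem. 1(b) gives $\operatorname{avg}[(c+q)(q-q')]\le(c+h)\bar d$. The Cauchy–Schwarz inequality gives $\operatorname{avg}(q-q')^2\ge\bar d^{\,2}$.

Using also $2c\bar d\le\frac r{1-r}c^2+\frac{1-r}r\bar d^{\,2}$, we find
$$\begin{aligned}\operatorname{avg}\big[(c+q)^2-(c+q')^2\big]&=\operatorname{avg}\big[2(c+q)(q-q')-(q-q')^2\big]\\&\le2(c+h)\bar d-\bar d^{\,2}\\&\le\frac r{1-r}c^2+2\bar d-\frac{\bar d^{\,2}}r\\&\le\frac r{1-r}c^2+r .\end{aligned}$$
Since $c^2\le\operatorname{avg}(c+q')^2$, this proves (8), and hence (7).

Finally, $\mathcal T$ contains both the constant maps and the identity. By (7),
$$\mathcal R^\flat(\nu)\le\min\{1,\mathcal R(\nu)\}\le r+(1-r)\mathcal R(\nu)\le r(2-r)+\mathcal R(\mu).\qquad∎$$

### C.6 Proof of Corollary 1

For a corner window with $B\le1$ or $\theta=1$, Thm. 3 gives $\Gamma(\mathcal R)=0$. For a corner window with $B>1$ and $\theta<1$, the pair in Appx. C.2(b) gives $\Gamma(\mathcal R)\ge\tau(\delta,\theta)>0$.

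If $\beta_0>0$, put $r=\beta_0/\beta$ and multiply all scores in the lower-bound example of Appx. C.5 by $b=\min\{B,1\}$. The positives in that example share one score, so it works for every $[\alpha_0,\alpha]$. It gives $\Gamma(\mathcal R)\ge1-(1-rb)^2>0$. The case $\alpha_0>0$ is symmetric.

Suppose a polynomial-time computable value were always within $\Gamma(\mathcal R)/2-\epsilon$ of $\mathrm{OPT}$. It would be at most $c_0+\Gamma(\mathcal R)/2-\epsilon$ in the first case of Thm. 1(b), and at least $c_0+\Gamma(\mathcal R)/2$ in the second. It would therefore decide an NP-hard problem. ∎
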